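# The Optimal Rate for Stochastic Strongly-Convex Optimization by Completing One Square

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Hazan and Kale that $T$ stochastic subgradients suffice to minimize a strongly convex function to expected error $O(\frac1T)$. The proof covers their full setting, an arbitrary norm with a growth condition at the optimum only, and it halves their constant. It bounds a single sum from below by completing a square, and from above by taking expectations. It uses no epochs, step sizes, projection inequality, three-point identity, or recursion for the distance to the optimum.

The same inequality also gives their high probability bound, without its $\log\log T$ term.

## 1 Introduction

A basic task in learning is to minimize a convex, possibly non-smooth function $F$ over a convex set $\mathcal K$, given only unbiased estimates of its subgradients. When $F$ is strongly convex, averaging the plays of a regret-minimizing algorithm gives error $O(\frac{\log T}{T})$ after $T$ queries. The main theorem of Hazan and Kale [2014] removes the logarithm. The terms in its statement are defined in Section 2.

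**Theorem 1** (Hazan and Kale). *For $\lambda$-strongly convex $F$ and a $G$-bounded oracle, a deterministic algorithm making $T$ gradient updates finds $\bar{\mathbf x}\in\mathcal K$ with*
$$\mathbb E[F(\bar{\mathbf x})]-\min_{\mathcal K}F\le O\left(\frac{G^2}{\lambda T}\right).$$

The standard short proof is that of Lacoste-Julien et al. [2012]. Let $a_t$ be half the expected squared distance from the $t$-th iterate to the optimum $\mathbf x^\star$. They first derive the recursion
$$\mathbb E[F(\mathbf x_t)]-F(\mathbf x^\star)\le\frac{\eta_tG^2}{2}+\Big(\frac1{\eta_t}-\lambda\Big)a_t-\frac{a_{t+1}}{\eta_t}.\tag{1}$$
They then match the step sizes $\eta_t$ to a sequence of averaging weights so that the $a_t$ cancel. Their proof is Euclidean. In the setting of Hazan and Kale, the derivation of (1) also needs the three-point identity for Bregman divergences and the optimality inequality for Bregman projections.

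The proof below omits both the recursion and the matching. It rests on one fact: adding a linear term that vanishes at the minimizer of a strongly convex function cannot lower the minimum by much. The table compares the proofs, with bounds written as $CG^2/(\lambda T)$.

| Proof | Geometry | Assumption on $F$ | $C$ | Main steps |
|---|---|---|---|---|
| Hazan and Kale [2014] | Bregman | growth | 16 | three-point identity, projection inequality, distance recursion, epochs |
| Lacoste-Julien et al. [2012] | Euclidean | strong convexity | 2 | projection inequality, distance recursion, matched steps and weights |
| Grimmer [2019] | Euclidean | growth | 8 | as in the preceding row |
| Lu [2019] | Bregman | strong convexity | 2 | three-point property, distance recursion, matched steps and weights |
| Here | Bregman or more general | growth | 8 | one completed square, weights |

Under the stronger assumption of Lacoste-Julien et al. and Lu, our proof also gives $C=2$ (Section 3.1).

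The key inequality holds for every sequence of oracle answers, so it also yields a tail bound for the same algorithm.

**Theorem 2.** *If the oracle is strongly $G$-bounded, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$F(\bar{\mathbf x})-\min_{\mathcal K}F\le O\left(\frac{G^2\log(2/\delta)}{\lambda T}\right).$$

### 1.1 Related Work

The $O(\frac1T)$ rate was found independently by Juditsky and Nesterov [2010] and by Ghadimi and Lan [2010]. Rakhlin et al. [2012] replaced epochs by suffix averaging. The weights $1,2,\dots,T$ used here are those of Lacoste-Julien et al. [2012], whose argument was carried over to mirror descent by Nedić and Lee [2014] and Lu [2019]. To handle growth in place of strong convexity we spend half of the optimality gap on curvature, as Grimmer [2019] does.

Our algorithm is follow-the-leader on weighted lower models, a form of dual averaging [Nesterov, 2009], and it is not new. Its Euclidean case belongs to the family analyzed by Tao et al. [2021]. Cutkosky [2019] uses weighted follow-the-leader inside an anytime online-to-batch conversion, and Ito [2016] studies related deterministic methods with Bregman models. Grimmer and Li [2023] show that such Euclidean models give a dual description of the subgradient method. These are the closest earlier works. Lemma 1 is a special case of the usual stability argument for follow-the-leader [Kakade and Shalev-Shwartz, 2008], with each penalty centered at the current point as in FTRL-Proximal [McMahan, 2017].

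Our contribution is thus an economy of proof and not a new mechanism. We cut these ideas down to two displayed inequalities that establish Theorem 1 under its original assumptions. In the Euclidean case the result has fewer steps than the proof of Lacoste-Julien et al., but is only modestly shorter. The saving is larger for general norms, where our argument does not change at all.

Harvey et al. [2019a,b] removed the $\log\log T$ term in the Euclidean case using a generalized Freedman inequality. Our proof of Theorem 2 needs only exponential moments and Markov's inequality. The idea of charging the variance of the noise to the excess cost goes back at least to Kakade and Tewari [2008].

## 2 Setup and Background

Let $\mathcal K$ be a closed convex subset of a Euclidean space equipped with an arbitrary norm $\|\cdot\|$ and its dual $\|\cdot\|_\star$. A function $h$ is *$\sigma$-strongly convex* on $\mathcal K$ if for all $\mathbf u,\mathbf x\in\mathcal K$ and $\alpha\in[0,1]$,
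$$h(\alpha\mathbf u+(1-\alpha)\mathbf x)\le\alpha h(\mathbf u)+(1-\alpha)h(\mathbf x)-\tfrac\sigma2\alpha(1-\alpha)\|\mathbf u-\mathbf x\|^2.$$
The moduli $\sigma$ add when functions are added. If $\mathbf x$ minimizes $h$ on $\mathcal K$, the left side is at least $h(\mathbf x)$. Rearranging, dividing by $\alpha$ and letting $\alpha\to0$ gives
$$h(\mathbf u)\ge h(\mathbf x)+\tfrac\sigma2\|\mathbf u-\mathbf x\|^2\qquad\text{for all }\mathbf u\in\mathcal K.\tag{2}$$

Let $F$ be convex on $\mathcal K$ with minimizer $\mathbf x^\star$. The following assumptions are those of Hazan and Kale.

1. A differentiable function $\mathcal R$ is given whose Bregman divergence satisfies
$$B(\mathbf u,\mathbf x):=\mathcal R(\mathbf u)-\mathcal R(\mathbf x)-\nabla\mathcal R(\mathbf x)\cdot(\mathbf u-\mathbf x)\ge\tfrac12\|\mathbf u-\mathbf x\|^2.$$
This is the first-order form of 1-strong convexity of $\mathcal R$. Since $B(\cdot,\mathbf x)$ differs from $\mathcal R$ by an affine function,
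$$B(\cdot,\mathbf x)\text{ is 1-strongly convex, nonnegative, and zero at }\mathbf x.\tag{3}$$

2. For some $\lambda>0$ and all $\mathbf x\in\mathcal K$, we have the *growth condition*
$$F(\mathbf x)-F(\mathbf x^\star)\ge\lambda B(\mathbf x^\star,\mathbf x).\tag{4}$$
In Theorem 1, $\lambda$-strong convexity is meant with respect to $B$. It implies (4), and like Hazan and Kale we assume only (4).

3. Queried at $\mathbf x\in\mathcal K$, the oracle uses fresh randomness to return $\hat{\mathbf g}$ with $\mathbb E[\hat{\mathbf g}]\in\partial F(\mathbf x)$. It is **$G$-bounded** if $\mathbb E\|\hat{\mathbf g}\|_\star^2\le G^2$, and **strongly $G$-bounded** if $\mathbb E\exp(\|\hat{\mathbf g}\|_\star^2/G^2)\le e$. By Jensen's inequality, the second condition implies the first, and the first implies $\|\mathbb E\hat{\mathbf g}\|_\star\le G$.

4. Given a vector $\boldsymbol\theta$, we can compute $\arg\min_{\mathbf u\in\mathcal K}\{\mathcal R(\mathbf u)-\boldsymbol\theta\cdot\mathbf u\}$. This is one Bregman update and projection.

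These assumptions give $\frac\lambda2\|\mathbf x-\mathbf x^\star\|^2\le F(\mathbf x)-F(\mathbf x^\star)\le G\|\mathbf x-\mathbf x^\star\|$. Hence $\mathcal K$ is bounded, $F$ and $B(\mathbf x^\star,\cdot)$ are bounded on it, and the expectations below are finite.

## 3 The Algorithm and its Analysis

Each query contributes a strongly convex model, with weight $t$ in round $t$. The next query is made at the minimizer of the sum of the models so far. We prove the following explicit form of Theorem 1.

**Theorem 3.** *With a $G$-bounded oracle, the output of Algorithm 1 satisfies*
$$\mathbb E[F(\bar{\mathbf x})]-F(\mathbf x^\star)\le\frac{8G^2}{\lambda(T+1)}.$$

> **Algorithm 1** WEIGHTED-LEADER
>
> Choose any $\mathbf x_1\in\mathcal K$ and set $Q_0\equiv0$.
>
> **For** $t=1,\dots,T$: query the oracle at $\mathbf x_t$ to get $\hat{\mathbf g}_t$, and set
> $$Q_t(\mathbf u)=Q_{t-1}(\mathbf u)+t\big[\lambda B(\mathbf u,\mathbf x_t)+2\hat{\mathbf g}_t\cdot(\mathbf u-\mathbf x_t)\big],\qquad\mathbf x_{t+1}=\arg\min_{\mathcal K}Q_t.$$
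>
> **Return** $\bar{\mathbf x}=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,\mathbf x_t$.

A round costs the same as a step of mirror descent. Indeed, up to an additive constant, $Q_t(\mathbf u)$ is a positive multiple of $\mathcal R(\mathbf u)-\boldsymbol\theta_t\cdot\mathbf u$, where $\boldsymbol\theta_t$ is the running average of the vectors $\nabla\mathcal R(\mathbf x_s)-\frac2\lambda\hat{\mathbf g}_s$ with weights $s=1,\dots,t$. The iterates do not depend on knowing $T$ or $G$.

**Lemma 1.** *For any oracle answers, any $t\ge0$ and any $\mathbf u\in\mathcal K$, we have $Q_t(\mathbf u)\ge-\frac4\lambda\sum_{s=1}^t\|\hat{\mathbf g}_s\|_\star^2$.*

*Proof.* The case $t=0$ is trivial. For $t\ge1$, the point $\mathbf x_t$ minimizes both $Q_{t-1}$ and $t\lambda B(\cdot,\mathbf x_t)$, so it minimizes their sum. By (3), this sum is strongly convex with modulus $\lambda(1+\dots+t)\ge\lambda t^2/2$. Applying (2) to it and writing $\rho=t\|\mathbf u-\mathbf x_t\|$, we get
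$$Q_t(\mathbf u)\;\ge\;Q_{t-1}(\mathbf x_t)+\frac\lambda4\rho^2-2\rho\|\hat{\mathbf g}_t\|_\star\;\ge\;Q_{t-1}(\mathbf x_t)-\frac4\lambda\|\hat{\mathbf g}_t\|_\star^2,\tag{5}$$
where the last step completes the square. The lemma follows by induction. □

*Proof of Theorem 3.* Let $\Delta_t=F(\mathbf x_t)-F(\mathbf x^\star)$, and let $\mathbf g_t\in\partial F(\mathbf x_t)$ be the mean of $\hat{\mathbf g}_t$ given the earlier rounds. We have $\lambda B(\mathbf x^\star,\mathbf x_t)\le\Delta_t$ by (4), and $\mathbf g_t\cdot(\mathbf x^\star-\mathbf x_t)\le-\Delta_t$ because $\mathbf g_t$ is a subgradient. Taking expectations in Lemma 1 at $\mathbf u=\mathbf x^\star$ therefore gives
$$-\frac{4G^2T}{\lambda}\;\le\;\mathbb E[Q_T(\mathbf x^\star)]\;\le\;\sum_{t=1}^Tt\,\mathbb E[\Delta_t-2\Delta_t]\;\le\;-\frac{T(T+1)}2\big(\mathbb E[F(\bar{\mathbf x})]-F(\mathbf x^\star)\big),\tag{6}$$
where the last step is the convexity of $F$. □

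This completes the proof of Theorem 1.

### 3.1 Variants

**The constant under strong convexity.** Suppose that $F(\mathbf x^\star)\ge F(\mathbf x)+\mathbf g\cdot(\mathbf x^\star-\mathbf x)+\lambda B(\mathbf x^\star,\mathbf x)$ for all $\mathbf x\in\mathcal K$ and $\mathbf g\in\partial F(\mathbf x)$. Use $\hat{\mathbf g}_t$ in place of $2\hat{\mathbf g}_t$ in the algorithm. The loss in (5) becomes $\|\hat{\mathbf g}_t\|_\star^2/\lambda$, while the $t$-th term of $\mathbb E[Q_T(\mathbf x^\star)]$ is still at most $-t\,\mathbb E[\Delta_t]$. The bound improves to $\frac{2G^2}{\lambda(T+1)}$.

**Penalties that are not Bregman divergences.** The analysis uses nothing about $B$ beyond (3) and (4). It therefore holds for any continuous $B$ on $\mathcal K\times\mathcal K$ with these two properties, even if no three-point identity is available. In this sense the Bregman calculus has been removed from the proof and not merely concealed.

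For example, when $1<p\le2$ the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [Ball et al., 1994]. So we may take $B(\mathbf u,\mathbf x)=\frac{\|\mathbf u-\mathbf x\|_p^2}{2(p-1)}$. Plain norm growth, $F(\mathbf x)-F(\mathbf x^\star)\ge\frac\mu2\|\mathbf x-\mathbf x^\star\|_p^2$, then gives expected error at most $\frac{8G^2}{(p-1)\mu(T+1)}$. For such penalties, minimizing $Q_t$ may require storing all past iterates.

**The role of the weights.** With weight $t$, the slope added in round $t$ has order $t$ and the accumulated curvature has order $t^2$. This is why $t$ disappears from the loss in (5). With unit weights the loss is $\frac{2}{\lambda t}\|\hat{\mathbf g}_t\|_\star^2$, and summing it produces the logarithm of the regret bound.

## 4 High Probability Bounds

Theorem 2 follows from the next statement. The algorithm is unchanged and does not depend on $\delta$.

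**Theorem 4.** *With a strongly $G$-bounded oracle and any $\delta\in(0,1)$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$F(\bar{\mathbf x})-F(\mathbf x^\star)\le\frac{296\,G^2\log(2/\delta)}{\lambda(T+1)}.$$

We need one textbook estimate [see Vershynin, 2018, Section 2.5], whose proof we include.

**Lemma 2.** *If $\mathbb E[X]=0$ and $\mathbb E\exp(X^2/\sigma^2)\le e$, then $\mathbb E\exp(aX)\le\exp(a^2\sigma^2)$ for every real $a$.*

*Proof.* Rescale so that $\sigma=1$. If $|a|\le1$, the inequality $e^y\le y+e^{y^2}$ and Jensen's inequality give $\mathbb Ee^{aX}\le\mathbb Ee^{a^2X^2}\le e^{a^2}$. If $|a|>1$, then $aX\le(a^2+X^2)/2$ and Jensen's inequality give $\mathbb Ee^{aX}\le e^{(a^2+1)/2}\le e^{a^2}$. □

*Proof of Theorem 4.* Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds. Define
$$X_t=(\hat{\mathbf g}_t-\mathbf g_t)\cdot(\mathbf x^\star-\mathbf x_t),\qquad Y_t=2tX_t-\tfrac12t\Delta_t.$$
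The two inequalities stated before (6) give $Q_T(\mathbf x^\star)\le\sum_tt(2X_t-\Delta_t)$. Together with Lemma 1, this yields
$$\frac12\sum_{t=1}^Tt\Delta_t\;\le\;\sum_{t=1}^TY_t+\frac4\lambda\sum_{t=1}^T\|\hat{\mathbf g}_t\|_\star^2.\tag{7}$$

Set $\sigma_t^2=8G^2\Delta_t/\lambda$, which is determined by the first $t-1$ rounds. Since $\|\mathbf x_t-\mathbf x^\star\|^2\le2\Delta_t/\lambda$ and $\|\mathbf g_t\|_\star\le G$,
$$X_t^2\le2\big(G^2+\|\hat{\mathbf g}_t\|_\star^2\big)\frac{2\Delta_t}{\lambda}=\frac{\sigma_t^2}{2}\left(1+\frac{\|\hat{\mathbf g}_t\|_\star^2}{G^2}\right).$$
If $\sigma_t=0$ then $X_t=0$. Otherwise Jensen's inequality gives $\mathbb E_{t-1}\exp(X_t^2/\sigma_t^2)\le e$, and Lemma 2 applies. In both cases, for $\beta=\frac{\lambda}{64G^2T}$ and $t\le T$,
$$\mathbb E_{t-1}\exp(2\beta tX_t)\le\exp(4\beta^2t^2\sigma_t^2)=\exp\left(\frac{\beta t^2\Delta_t}{2T}\right)\le\exp\left(\frac{\beta t\Delta_t}{2}\right).$$
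That is, $\mathbb E_{t-1}\exp(\beta Y_t)\le1$. Conditioning round by round, with this bound and with the assumption on the oracle respectively, we obtain
$$\mathbb E\exp\Big(\beta\sum_{t=1}^TY_t\Big)\le1,\qquad\mathbb E\exp\Big(\frac1{G^2}\sum_{t=1}^T\|\hat{\mathbf g}_t\|_\star^2\Big)\le e^T.$$

Let $L=\log(2/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have both $\sum_tY_t\le L/\beta$ and $\sum_t\|\hat{\mathbf g}_t\|_\star^2\le G^2(T+L)$. On this event, since $L>2/3$, inequality (7) gives
$$\frac12\sum_{t=1}^Tt\Delta_t\le\frac{G^2}{\lambda}(64TL+4T+4L)\le\frac{74\,G^2TL}{\lambda}.$$
The theorem follows because $F(\bar{\mathbf x})-F(\mathbf x^\star)\le\frac{2}{T(T+1)}\sum_tt\Delta_t$ by convexity. □

## 5 Conclusions

The optimal rate follows from two estimates of the single number $Q_T(\mathbf x^\star)$. The lower estimate is deterministic and does not involve $F$. The upper estimate does not depend on the rule for choosing the queries. Keeping the two apart is what lets general norms, the growth condition and tail bounds all be handled by one lemma.

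We have not determined whether the constant 8 is best possible under the growth condition alone. It would also be useful to know which non-Bregman penalties allow the leader to be computed with memory independent of $T$.
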